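# Semidefinite Block Size of Safety Filters for Connectivity Maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix control barrier functions keep the algebraic connectivity of $p$ robots above a threshold $\varepsilon$ through one $p\times p$ linear matrix inequality (LMI). This paper studies how small the LMIs can be made, for single integrators with range-limited Gaussian weights. We allow any finite number of LMIs and auxiliary variables. We require only that, on the boundary of the safe set, the filter reject outward inputs and accept a positive multiple of every strictly inward input. For robots of fixed size in a fixed altitude band thicker than the communication range, and for $\varepsilon$ below a small constant times $1/p$, the optimal worst-case block size is $\Theta(\sqrt p)$. For planar robots with no prescribed minimum spacing, we construct configurations of $O(m^8/\varepsilon)$ robots at which the safe set is locally the cone of $m\times m$ positive semidefinite matrices times a Euclidean space. In these two settings, no quadratic program, second-order cone program, or semidefinite program with bounded blocks meets the requirement for all swarm sizes.

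## I. Introduction

A safety filter solves an optimization problem at every control update, so the class of that problem limits where the filter can be used. Scalar control barrier functions (CBFs) lead to quadratic programs [1]. The matrix control barrier functions (MCBFs) of Ong, Xu, Bena, Jabbari, and Ames [2] treat nonsmooth safe sets exactly, but they lead to semidefinite programs. Since many small LMIs are often much cheaper than one large LMI, it is natural to ask how much of this added cost is necessary.

The main application in [2] is connectivity maintenance. Using the Fiedler eigenvalue as a scalar CBF [3] causes chatter when eigenvalues merge. The filters in [2], [4] remove the chatter, and the matrix multiplier of [5] also admits every tangential input on the boundary. Both [2] and [5] use an LMI as large as the Laplacian. These works leave open whether a different design could use blocks of size two or three for every swarm.

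Lower bounds are known for the positive semidefinite cone itself. Fawzi [6] showed that the $3\times3$ cone has no second-order cone representation, and Averkov [7] showed that the $m\times m$ cone needs blocks of size $m$. Approximate versions appear in [8], [9]. To apply these results to a swarm, one must find the cone in a safe set whose only variables are robot positions.

The closest earlier constructions are due to Colin de Verdière [10], [11], who produced repeated eigenvalues by weakly coupling well-connected pieces and tuning the couplings. We use this idea and his transversality condition. His edge weights, however, are free parameters, while ours are determined by distances. The difference matters most in the plane. Planar graphs have transversal multiplicity at most three [11], and whenever two communication links cross, one of their endpoints is close to an endpoint of the other link. Every crossing is therefore also a junction.

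**Statement of Contributions:** All results concern the single-integrator model and the weights of [2].

- For planar robots with no prescribed spacing, we realize semidefinite corners of every order with polynomially many robots (Theorem 1). The construction uses clusters of three sizes to weaken the junction at each crossing.
- For robots of fixed size in a plane or a fixed altitude band, we rewrite the exponential filter of [2] exactly, with blocks of size $O(\sqrt p)$ (Theorem 2).
- If the band is thicker than the range and $\varepsilon\le c/p$, every filter meeting the requirement in the abstract needs blocks of size $\Omega(\sqrt p)$ (Theorem 3). The same order is needed to rewrite the filter of [2] at a planar square formation (Theorem 4).

We also show that accepting a constant-factor loss in decay rate does not permit polynomially many bounded blocks. The case of arbitrary filters for planar robots of fixed size remains open.

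## II. Background on Connectivity Filters

### A. Notation

We write $[k]=\{1,\dots,k\}$. The symmetric and positive semidefinite $m\times m$ matrices are $\mathbb S^m$ and $\mathbb S^m_+$. The vectors $\mathbf 1$, $\mathbf 1_T$, and $e_i$ are the all-ones vector, the indicator of $T$, and a standard basis vector. For vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries.

### B. Connectivity MCBF

Consider $p$ robots with positions $x_i\in\mathbb R^d$, $d\in\{2,3\}$, and dynamics $\dot x=u$. We normalize the communication range to one and use the weights of [2]:
$$
w(r)=\begin{cases}e^{1-r^2}-1,&r<1,\\0,&r\ge1.\end{cases}
$$
The Laplacian is given by $v^\top L(x)v=\sum_{i<j}w(\|x_i-x_j\|)(v_i-v_j)^2$, and $\lambda(x)$ is its second smallest eigenvalue. For a threshold $\varepsilon\in(0,1]$, set
$$
H(x)=L(x)+\frac{\varepsilon}{p}\mathbf 1\mathbf 1^\top-\varepsilon I,\qquad 
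\mathcal C=\{x: H(x)\succeq0\}=\{x:\lambda(x)\ge\varepsilon\}.
$$
A configuration is *regular* if no two robots are at distance exactly one. Near such a configuration $L$ is smooth, and $\dot L(x,u)$ denotes its derivative along $u$. The exponential filter of [2] with rate $\alpha>0$ projects a desired input onto
$$
\mathcal U_\alpha(x)=\{u:\dot L(x,u)+\alpha H(x)\succeq0\}. \tag{1}
$$

For regular $x\in\mathcal C$, let the columns of $V$ be an orthonormal basis of the eigenspace of $\lambda(x)$, and define
$$
\mathcal A_x(u)=V^\top\dot L(x,u)V .
$$
By first-order perturbation theory, the right derivative of $\lambda$ along $u$ is the smallest eigenvalue of $\mathcal A_x(u)$.

**Definition 1** *(Faithful Input Set):* Let $x$ be regular with $\lambda(x)=\varepsilon$. A set $\mathcal U$ of inputs is **faithful** at $x$ if

1. $\mathcal A_x(u)\succeq0$ for every $u\in\mathcal U$, and
2. every $u$ with $\mathcal A_x(u)\succ0$ has a positive multiple in $\mathcal U$. ⋄

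The first condition is soundness in the sense of [5]. The second is weaker than completeness in [5], since the filter may slow an inward motion by any amount. The set (1) is faithful for every $\alpha$. Indeed, compressing (1) by $V$ gives the first condition. If $\mathcal A_x(u)\succ0$, a Schur complement on $\mathbf 1^\perp$ gives $\tau\dot L(x,u)+\alpha H(x)\succeq0$ for small $\tau>0$.

### C. Block Size

**Definition 2** *(Block Size):* A **$(b,J)$-description** of a set $\mathcal U$ is a representation
$$
\mathcal U=\{u:\exists z,\ G_0(u,z)=0,\ G_j(u,z)\succeq0\ \text{ for } j\in[J]\},
$$
where all maps are affine and $G_1,\dots,G_J$ are symmetric matrices of size at most $b$. The **block size** of $\mathcal U$ is the least $b\ge1$ for which such a description exists. ⋄

This is the semidefinite extension degree of [7]. The constraints of a quadratic program have block size one, and those of a second-order cone program have block size at most two [6]. Affine images and affine slices increase neither $b$ nor $J$. In our lower bounds, the description may depend on the state in any way.

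We use two published results.

**(F1)** The block size of $\mathbb S^m_+$ is $m$ [7].

**(F2)** Let $\mathcal D_m=\{X\in\mathbb S^m:\operatorname{tr}X=0,\ X\succeq-I/m\}$. For fixed $b$ and $K\ge1$, there is $c>0$ such that the following holds for all large $m$. If $K^{-1}\mathcal D_m\subseteq\mathcal Y\subseteq\mathcal D_m$, then every $(b,J)$-description of $\mathcal Y$ has $J\ge e^{c\sqrt m}$ ([8] for $b=1$, [9] in general).

We also need a standard consequence of duality.

**Lemma 1** *(Valid Inequalities):* If a nonempty set $\mathcal U$ has block size at most $b$, then so does
$$
\{(y,\beta):y^\top u+\beta\ge0\ \text{ for all }u\in\mathcal U\}.
$$

*Proof.* Restrict $(u,z)$ to the affine hull of the feasible set, and take a relative interior point of that set. The kernel of $G_j$ at this point lies in the kernel of $G_j$ on the whole affine hull. Deleting these kernels makes the description strictly feasible. By semidefinite duality, $(y,\beta)$ is then valid exactly when
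$$
y^\top u+\beta=\beta_0+\sum_j\operatorname{tr}\big(Y_jG_j(u,z)\big)
$$
holds identically on the hull for some $\beta_0\ge0$ and $Y_j\succeq0$. This is a description with blocks of size at most $b$. ∎

## III. Semidefinite Corners

Our lower bounds for arbitrary filters come from boundary points of the following kind.

**Definition 3** *(Corner):* A regular configuration $x$ is a **corner of order $m$** if $\lambda(x)=\varepsilon$ has multiplicity $m$ and $\mathcal A_x$ maps onto $\mathbb S^m$. ⋄

**Proposition 1** *(Block Size at a Corner):* At a corner of order $m$, every faithful set has block size at least $m$.

*Proof.* The image $\mathcal A_x(\mathcal U)$ lies in $\mathbb S^m_+$ and contains a positive multiple of every positive definite matrix. The linear functionals that are nonnegative on it therefore form the cone $\mathbb S^m_+$. Apply Lemma 1 to this image, slice at $\beta=0$, and use (F1). ∎

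### A. Local Geometry

Let $x$ be a corner of order $m$. For $(x',\varepsilon')$ near $(x,\varepsilon)$, restrict $L(x')-\varepsilon'I$ to $\mathbf 1^\perp$, and let $\Sigma(x',\varepsilon')\in\mathbb S^m$ be its Schur complement onto the range of $V$. The eliminated block is positive definite. Hence $\Sigma$ is smooth, and
$$
\Sigma(x,\varepsilon)=0,\qquad D_x\Sigma(x,\varepsilon)=\mathcal A_x. \tag{2}
$$
Near $x$, the safe set is $\{\Sigma(\cdot,\varepsilon)\succeq0\}$. By the submersion theorem, it is locally diffeomorphic to $\mathbb S^m_+$ times a Euclidean space.

Moreover, *every zero $(x',\varepsilon')$ of $\Sigma$ close to $(x,\varepsilon)$ is a corner of order $m$ for the threshold $\varepsilon'$*. At such a zero, $D_x\Sigma$ equals $\mathcal A_{x'}$ up to a change of basis of the eigenspace, and surjectivity is an open condition.

### B. Corners from Weakly Coupled Teams

Place the robots at finitely many distinct *sites*, with $\mu_a\ge1$ robots at site $a$. Two sites $a,a'$ at distance $r<1$ form a *link* $\ell$ with *conductance* $\gamma_\ell=\mu_a\mu_{a'}w(r)$. Partition the sites into $k\ge2$ *teams* $T_1,\dots,T_k$. A link is *inner* if its ends are in the same team and *outer* otherwise.

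Suppose team $T_i$ has $q_i$ robots, with $q\le q_i\le2q$. Define
$$
g=\frac{\varepsilon q}{k},\qquad g_{ij}=\frac{\varepsilon q_iq_j}{p}\in[g/2,\,4g].
$$
If the inner links were infinitely strong, a total conductance $g_{ij}$ between each pair of teams would give the eigenvalue $\varepsilon$ multiplicity $k-1$. The next lemma is a quantitative version of the tuning idea in [10], [11].

**Lemma 2** *(Tuning):* For all $\sigma\in(0,1)$ and $\kappa\ge1$, there is a constant $C_0$ with the following property. Suppose the site positions depend smoothly on $\theta=(\theta_{ij})_{i<j}$ in the box
$$
\Theta=\{\theta:|\theta_{ij}-g_{ij}|\le\sigma g_{ij}\},
$$
giving regular configurations $x(\theta)$ with a fixed set of links. Assume that throughout $\Theta$:

- **(A1)** The links between $T_i$ and $T_j$ have total conductance $\theta_{ij}$. Each of their conductances is a nondecreasing function of $\theta_{ij}$ alone.
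- **(A2)** The inner links of each team form a spanning tree of that team with at most $\kappa k$ links. Each has conductance at least $\Gamma$, where $\Gamma\ge C_0k^2g$.
- **(A3)** For each $i<j$, we have $\sum_{\ell\text{ inner}}|\partial\log\gamma_\ell/\partial\theta_{ij}|\le\kappa/g$.

Then $x(\theta)$ is a corner of order $k-1$ for some $\theta$ in the interior of $\Theta$. At this point, the matrices $\mathcal A_x(\partial x/\partial\theta_{ij})$ form a basis of $\mathbb S^{k-1}$.

*Proof.* Put $\eta=\kappa k^2g/\Gamma\le\kappa/C_0$. We take $C_0$ large enough that $\eta\le1/48$ and that the two further smallness conditions in Steps 4 and 5 hold.

*Step 1: Reduction to sites.* A nonzero vector supported on one site and summing to zero is an eigenvector of $L$ with eigenvalue at least $2w(0)>\varepsilon$. It therefore suffices to study $H$ on vectors that are constant on each site. Its quadratic form there is
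$$
Q(v)=\sum_{\ell=aa'\text{ inner}}\gamma_\ell(v_a-v_{a'})^2+\sum_{\{a,a'\}}\beta_{aa'}(v_a-v_{a'})^2. \tag{3}
$$
The second sum runs over all pairs of distinct sites. The coefficient $\beta_{aa'}$ equals $-\varepsilon\mu_a\mu_{a'}/p$, plus $\gamma_{aa'}$ if $aa'$ is an outer link. By (A1),
$$
\sum_{a\in T_i,\,a'\in T_j}|\beta_{aa'}|\le12g\quad\text{for all } i,j,\qquad 
\sum_{a\in T_i,\,a'\in T_j}\beta_{aa'}=\theta_{ij}-g_{ij}\quad\text{for }i<j. \tag{4}
$$
We also write $Q$ for the associated bilinear form, and set $M_i=\max_{a\in T_i}|v_a|$.

*Step 2: Elimination.* Choose a root site in each team, and let $\mathcal W$ be the space of vectors vanishing at all roots. Let $Q_{\rm in}$ be the first sum in (3). For $v\in\mathcal W$, Cauchy–Schwarz along the trees gives $\sum_iM_i^2\le(\kappa k/\Gamma)Q_{\rm in}(v)$. By (4), the second sum in (3) has absolute value at most
$$
6g\sum_{i,j}(M_i+M_j)^2\le24gk\sum_iM_i^2\le24\eta\,Q_{\rm in}(v).
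$$
Thus $Q$ is positive definite on $\mathcal W$.

Consequently, each $z\in\mathbb R^k$ has a unique extension $Ez$ that takes the value $z_i$ at the $i$-th root and is $Q$-orthogonal to $\mathcal W$. Define $S\in\mathbb S^k$ by $z^\top Sz=Q(Ez)$. Then $S$ is continuous in $\theta$, $E\mathbf 1=\mathbf 1$, $S\mathbf 1=0$, and
$$
Q(Ez+v)=z^\top Sz+Q(v)\qquad\text{for } v\in\mathcal W. \tag{5}
$$

*Step 3: The extension is nearly constant on teams.* Let $v=Ez$ and $\bar M=\frac1k\sum_jM_j$. Removing an inner link $\ell=aa'$ of $T_i$ cuts off a subtree $D$ that does not contain the root. The identity $Q(v,\mathbf 1_D)=0$ and (4) give
$$
\gamma_\ell|v_a-v_{a'}|\le12gk(M_i+\bar M).
$$
Summing along the tree yields
$$
\delta_i:=\max_{a\in T_i}|v_a-z_i|\le12\eta(M_i+\bar M).
$$
Hence $M_i\le|z_i|+(M_i+\bar M)/4$. Averaging over $i$ gives $\bar M\le2\|z\|_1/k$. It follows that $M_i+\bar M\le3N_i$, where $N_i=|z_i|+\|z\|_1/k$. We obtain
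$$
\gamma_\ell|v_a-v_{a'}|\le36gkN_i,\qquad\delta_i\le36\eta N_i. \tag{6}
$$

*Step 4: Exact multiplicity.* Fix $i<j$ and take $z=e_j$. Since $Ee_i-\mathbf 1_{T_i}\in\mathcal W$,
$$
S_{ij}=Q(v,\mathbf 1_{T_i})=\sum_{a\in T_i,\,a'\notin T_i}\beta_{aa'}(v_a-v_{a'}).
$$
Replacing $v$ by $\mathbf 1_{T_j}$ in this sum gives $g_{ij}-\theta_{ij}$. Here $N_i=1/k$ and $\sum_lN_l=2$, so (4) and (6) imply
$$
|\theta_{ij}+S_{ij}-g_{ij}|\le12g\sum_{l}(\delta_i+\delta_l)\le1296\,\eta g .
$$
If $1296\eta<\sigma/2$, the continuous map $\theta\mapsto(\theta_{ij}+S_{ij}(\theta))_{i<j}$ sends $\Theta$ into its interior. By Brouwer's theorem it has a fixed point, which is interior.

At that point all off-diagonal entries of $S$ vanish, and $S\mathbf 1=0$ gives $S=0$. By (5), $H\succeq0$ and $\ker H=E\mathbb R^k$. This kernel has dimension $k$ and contains $\mathbf 1$, so $\lambda=\varepsilon$ has multiplicity $k-1$.

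*Step 5: Surjectivity.* For a link $\ell=aa'$, define $f_\ell\in\mathbb R^k$ by $f_\ell^\top z=(Ez)_a-(Ez)_{a'}$. The restriction of $\partial L/\partial\theta_{ij}$ to $\ker H$ is represented by
$$
F^{ij}=\sum_\ell\frac{\partial\gamma_\ell}{\partial\theta_{ij}}f_\ell f_\ell^\top .
$$
Since $N_i\le2\|z\|_\infty$, (6) gives $\|f_\ell\|_1\le72gk/\gamma_\ell$ for inner links. By (A2) and (A3), their total contribution to $F^{ij}$ has entrywise norm at most $72^2\eta$.

For a link oriented from $T_i$ to $T_j$, (6) gives $\|f_\ell-(e_i-e_j)\|_1\le144\eta$. By (A1), the coefficients of these links are nonnegative and sum to one, and no other outer link contributes. With $D^{ij}=(e_i-e_j)(e_i-e_j)^\top$, we get
$$
\|F^{ij}-D^{ij}\|_1\le72^2\eta+576\eta+(144\eta)^2\le1
$$
for small $\eta$.

The off-diagonal entries show that $\|\sum_{i<j} y_{ij}D^{ij}\|_1\ge2\sum_{i<j}|y_{ij}|$ for all real $y_{ij}$. Hence the $F^{ij}$ are linearly independent. Each annihilates $\mathbf 1$, so their restrictions to the Fiedler eigenspace are also independent. There are $\binom k2=\dim\mathbb S^{k-1}$ of them, so they form a basis. ∎

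Lemma 2 reduces the search for corners to a layout problem. Every two teams must touch, and each contact must be adjustable and much weaker than the inner links.

## IV. Planar Swarms

Five or more teams in the plane cannot all touch without crossings. We weaken a crossing by giving its sites different populations. A vertical chain alternates between about $t^3$ robots and $t$ robots. A horizontal chain with $t^2$ robots per site steps over one of the small sites. Links along either chain then have conductance of order at least $t^4$, while the contact between the chains has conductance of order $t^3$.

**Theorem 1** *(Planar Corners of Every Order):* There is an absolute constant $C$ such that, for every $m\ge1$ and $\varepsilon\in(0,1]$, some planar configuration of $p\le Cm^8/\varepsilon$ robots at distinct positions is a corner of order $m$. Every faithful set at this configuration has block size at least $m$. The minimum spacing may depend on $m$ and $\varepsilon$.

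*Proof.* Let $k=m+1$, $\rho=0.95$, and $w_0=2w(\rho/2)>1$. Let $t$ be a large integer and $\mu=\lceil w_0t^3/\varepsilon\rceil$. For $i,j\in[k]$, put $o_{ij}=(2\rho j,2\rho i)$. We use the following sites.

- **Column $j$** consists of $o_{ij}$ and $o_{ij}+(0,\rho)$ for $i\in[k]$. Each $o_{ij}+(0,\rho)$ holds $\mu$ robots. Each $o_{ij}$ holds $t$ robots, except $o_{jj}$, which holds $t^2$.
- **Row $i$** consists of $o_{ii}+(\rho/2,0)$ and, for each $j>i$, the sites $o_{ij}-(\rho/2,0)$ and $o_{ij}+(\rho/2+\xi_{ij},0)$, where $|\xi_{ij}|\le0.04$. Each holds $t^2$ robots.

Team $T_i$ is the union of row $i$ and column $i$.

There are three kinds of links. Consecutive column sites are at distance $0.95$. Consecutive row sites are at distance in $[0.91,0.99]$. Each row site is within $0.515$ of the point $o_{ij}$ used to define it. A row site and a site with $\mu$ robots have squared distance at least $0.435^2+0.95^2>1$, and all remaining pairs of sites are more than $1.3$ apart. The configuration is therefore regular, and its links do not depend on $\xi$.

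The inner links of $T_i$ form two paths joined at $o_{ii}$. This is a tree with at most $4k$ links. Since $\mu\ge t^3$, each has conductance at least
$$
\Gamma=w(0.99)\,t^4 .
$$
For $i<j$, the only links between $T_i$ and $T_j$ join $o_{ij}$ to the two row sites beside it. Their total conductance is
$$
\theta_{ij}=t^3\big[w(0.475)+w(0.475+\xi_{ij})\big]. \tag{7}
$$
The derivative $w'$ is negative and bounded away from zero on $[0.435,0.515]$. Thus (7) defines $\xi_{ij}$ as a smooth function of $\theta_{ij}$, with derivative $O(t^{-3})$, on an interval containing $w_0t^3[1-3\sigma,1+3\sigma]$. Here $\sigma>0$ and all implied constants are absolute.

Take $q=k\mu$. Then $q\le q_i\le q+3kt^2\le(1+3/t)q$. Hence $g=\varepsilon\mu$ and every $g_{ij}$ equal $w_0t^3(1+O(1/t))$. For large $t$, the range of (7) covers $\Theta$, and (A1) holds.

Changing $\theta_{ij}$ affects at most two inner links, whose lengths stay in $[0.91,0.99]$. This gives (A3) with an absolute $\kappa\ge4$. Finally, $\Gamma/g$ is at least a constant times $t$, so (A2) holds with $t=C_1k^2$ for a large absolute integer $C_1$. Lemma 2 gives a corner $x(\theta^*)$ of order $m$ with
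$$
p\le2k^2\mu=O(k^8/\varepsilon).
$$

It remains to separate coincident robots. Choose $y\in\mathbb R^{2p}$ assigning different vectors to different robots. By (2) and the last assertion of Lemma 2, the map
$$
(\theta,\tau)\mapsto\Sigma(x(\theta)+\tau y,\varepsilon)
$$
has an invertible $\theta$-derivative at $(\theta^*,0)$. The implicit function theorem gives zeros $(\theta(\tau),\tau)$ for small $\tau>0$. These are corners of order $m$ by Section III-A, and their robot positions are distinct. ∎

Theorem 1 applies at the threshold $\varepsilon=0.1$ used in [2]. The case $m=3$ already excludes faithful second-order cone filters. All distances in the construction stay away from the communication range, so the corners do not come from the kink of $w$ at $r=1$.

## V. Collision-Free Swarms

We now give the robots a fixed size. For $s\in(0,1)$ and $h\ge0$, let $\mathcal X(s,h)$ be the set of configurations in $\mathbb R^2\times[0,h]$ with all pairwise distances at least $s$. Planar swarms correspond to $h=0$.

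### A. Exact Reformulation with Smaller Blocks

**Theorem 2** *(Blocks of Order $\sqrt p$ Suffice):* There is a constant $C(s,h)$ such that, for every $\alpha>0$ and every regular $x\in\mathcal C\cap\mathcal X(s,h)$, the set $\mathcal U_\alpha(x)$ has a description with at most $2p$ blocks, each of size at most $C(s,h)\sqrt p$.

*Proof.* The communication graph is connected. Root a spanning tree, and let $\pi(i)$ be the parent of robot $i$. Let $B$ have columns $e_i-e_{\pi(i)}$, one for each non-root robot. These columns form a basis of $\mathbf 1^\perp$. Since the matrix in (1) annihilates $\mathbf 1$, condition (1) is equivalent to
$$
G(u):=B^\top\big(\dot L(x,u)+\alpha L(x)-\alpha\varepsilon I\big)B\succeq0 .
$$
The entry $G_{ij}$ vanishes identically unless $\|x_i-x_j\|<3$.

Tile the horizontal plane by square cells of side three. By packing, at most $\nu=\nu(s,h)$ robots lie over each cell. Let $n=\lceil\sqrt p\rceil$. Some residue class modulo $n$ of cell columns contains at most $\sqrt p$ robots. Call this set of robots $Z$. The other cells form strips of width $n-1$.

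For each strip and each pair of consecutive cell rows that contains a robot of the strip, form a *bag* from those robots together with $Z$. There are at most $2p$ bags, each of size at most $\sqrt p+2\nu n$. Any two robots at distance less than three share a bag.

List the bags strip by strip, from bottom to top. Each robot then occurs in consecutive bags. Joining robots that share a bag therefore gives an interval graph, which is chordal and whose cliques lie in bags.

By [12], a matrix supported on a chordal graph is positive semidefinite exactly when it is a sum of positive semidefinite matrices supported on cliques. Taking these summands, one per bag, as auxiliary variables gives the description. ∎

Theorem 2 is an application of standard chordal decomposition, once the tree basis has removed the dense term $\mathbf 1\mathbf 1^\top$. It leaves the admissible inputs unchanged, and hence also the controller.

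### B. Lower Bound in an Altitude Band

**Theorem 3** *(Blocks of Order $\sqrt p$ Are Necessary):* Let $s\in(0,1)$ and $h>1$. There is $c(s)>0$ such that, for every $p\ge18$ and $0<\varepsilon\le c(s)/p$, the interior of $\mathcal X(s,h)$ contains a corner of order $\lfloor\sqrt{p/2}\rfloor-1$.

*Proof.* Let $k=\lfloor\sqrt{p/2}\rfloor\ge3$, and fix $\rho$ with $\max\{s,3/4\}<\rho<1$. Every site holds one robot.

- **Row $i$** consists of $(\rho n,2\rho i,0)$ for $2i\le n\le2k$.
- **Column $j$** consists of $(2\rho j,\rho n,1)$ for $2\le n\le2j$.

Team $T_i$ is the union of row $i$ and column $i$, and it has $2k$ robots. Use the remaining $p-2k^2\le5k$ robots to extend the rows to the right, at most five per row. With $q=2k$, we have $q\le q_i\le2q$ and $g=2\varepsilon$.

Row $i$ passes under column $j$ exactly when $i\le j$. Raise the row robot at that crossing to height $\zeta_{ij}$, where
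$$
\zeta_{ii}=1-\rho,\qquad w(1-\zeta_{ij})=\theta_{ij}\quad\text{for } i<j .
$$
Take $\sigma=1/2$. If $12\varepsilon<w(\rho)$, this defines $\zeta_{ij}\in(0,1-\rho)$ smoothly on $\Theta$ for $i<j$. Its derivative is at most one, because $|w'|\ge1$ on $[\rho,1)$.

The links join consecutive robots in a row or column, and the two robots at each crossing. All other distances are at least $\sqrt2\rho>1$. Every distance is at least $\rho>s$.

Each pair of teams has exactly one outer link, with conductance $\theta_{ij}$, so (A1) holds. Each team is a tree with at most $4k$ links, of lengths at most $\bar\rho=\sqrt{\rho^2+(1-\rho)^2}<1$. We may thus take $\Gamma=w(\bar\rho)$. Changing $\theta_{ij}$ affects at most two inner links, and $g\le2$, so (A3) holds with $\kappa\ge4$ depending only on $s$.

Finally, $k^2g\le p\varepsilon$, so (A2) holds when $c(s)$ is small. Apply Lemma 2 and translate the configuration upward by $(h-1)/2$. ∎

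Combining Proposition 1 with Theorems 2 and 3 determines the optimal order.

**Corollary 1** *(Optimal Block Size in a Band):* Under the assumptions of Theorem 3, let $b^*$ be the least $b$ such that every regular $x\in\mathcal X(s,h)$ with $\lambda(x)=\varepsilon$ admits a faithful set of block size at most $b$. Then
$$
\lfloor\sqrt{p/2}\rfloor-1\le b^*\le C(s,h)\sqrt p .
$$

The restriction on $\varepsilon$ covers the feasible thresholds up to a constant factor. In $\mathcal X(s,h)$, degrees are bounded, so the two centered horizontal coordinate vectors have total Laplacian energy $O(p)$. By packing, their total squared norm is $\Omega(p^2)$ for large $p$. Hence $\lambda=O(1/p)$ throughout $\mathcal X(s,h)$.

### C. Square Formations

For collision-free planar swarms, we show that Theorem 2 is optimal among reformulations of (1), even if the rate may change. The triangular lattice in the proof is adapted from [13].

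**Theorem 4** *(Square Formation):* Let $x$ be a planar $n\times n$ square grid with spacing $\rho\in(1/\sqrt2,1)$, where $n\ge4$ and $\varepsilon\le\lambda(x)$. If
$$
\mathcal U_{\alpha'}(x)\subseteq\mathcal U\subseteq\mathcal U_\alpha(x)
$$
for some $0<\alpha'\le\alpha$, then $\mathcal U$ has block size at least $\lfloor n/2\rfloor-1$.

*Proof.* The links are the grid edges. Let $y_\ell$ be the rate of change of the weight of link $\ell$. Horizontal velocities set the rates along each row freely, and vertical velocities do the same along each column. Thus $u\mapsto y$ is onto, and the image of $\mathcal U_\alpha(x)$ is
$$
\Big\{y:\sum_{\ell=aa'}y_\ell(e_a-e_{a'})(e_a-e_{a'})^\top+\alpha H(x)\succeq0\Big\}.
$$
This LMI is strictly feasible on $\mathbf 1^\perp$. By duality, the linear functionals bounded below on it form the cone
$$
\mathcal B=\big\{(\|z_a-z_{a'}\|^2)_{\ell=aa'}:z_1,\dots,z_p\in\mathbb R^p\big\}.
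$$
The cone does not depend on $\alpha$, so it is also the cone of functionals bounded below on the image of $\mathcal U$. By Lemma 1, its block size is at most that of $\mathcal U$.

Let $k=\lfloor n/2\rfloor$. For $1\le i\le j\le k$, take the two robots in row $i$ and columns $2j-i$ and $2j-i+1$. Slice $\mathcal B$ by setting the squared length of their link to zero, and call their common point $z_{ij}$. For $i<j$, each side of the triangle $z_{ij},z_{i,j-1},z_{i+1,j}$ corresponds to a grid link. Slice further by the equations
$$
\|z_{ij}-z_{i,j-1}\|^2=\|z_{ij}-z_{i+1,j}\|^2=\tfrac14\|z_{i+1,j}-z_{i,j-1}\|^2 ,
$$
which are linear in the coordinates of $\mathcal B$. They hold exactly when $z_{ij}$ is the midpoint of the other two vertices. The points $z_{11},\dots,z_{kk}$ remain free.

Let $X\in\mathbb S_+^{k-1}$ be the Gram matrix of the vectors $v_i=z_{i+1,i+1}-z_{ii}$. By induction on $j-i$, the vector $z_{i+1,j}-z_{i,j-1}$ is a fixed combination of $v_i,\dots,v_{j-1}$ with positive coefficients. Its squared length involves $X_{i,j-1}$ with a positive coefficient, and otherwise only entries closer to the diagonal.

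The linear map from $X$ to these $\binom k2$ squared lengths is therefore triangular and invertible. Hence $\mathbb S^{k-1}_+$ is a linear image of a slice of $\mathcal B$, and (F1) completes the proof. ∎

## VI. Further Discussions

The corners of Theorems 1 and 3 also limit two other ways of simplifying the filter.

### A. Changing the Barrier Function

**Corollary 2** *(Other MCBFs):* Let $x$ be a corner of order $m$. Suppose a continuously differentiable block-diagonal function $\tilde H$ satisfies $\mathcal C=\{\tilde H\succeq0\}$ near $x$. Suppose also that its derivative along some input $u_0$ is positive definite on $\ker\tilde H(x)$, as the MCBF condition of [2] requires. Then some block of $\tilde H$ has size at least $m$.

*Proof.* Let $\tilde{\mathcal A}(u)$ be the compression of $D\tilde H(x)[u]$ to $\ker\tilde H(x)$. For both $\mathcal A_x$ and $\tilde{\mathcal A}$, positive definiteness implies that the ray from $x$ along $u$ initially stays in $\mathcal C$. If the ray initially stays in $\mathcal C$, then both are positive semidefinite.

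Let $\mathcal U=\{u:D\tilde H(x)[u]+\tilde H(x)\succeq0\}$. For $u\in\mathcal U$ and $\tau>0$, we have $\tilde{\mathcal A}(u+\tau u_0)\succ0$. Letting $\tau\to0$ gives $\mathcal A_x(u)\succeq0$.

Conversely, if $\mathcal A_x(u)\succ0$, then $\tilde{\mathcal A}(u-\tau u_0)\succeq0$ for small $\tau>0$. Thus $\tilde{\mathcal A}(u)\succ0$, and a small positive multiple of $u$ lies in $\mathcal U$. The set $\mathcal U$ is faithful, and Proposition 1 applies. ∎

### B. Accepting a Slower Rate

One might hope that a moderately conservative filter could use few small blocks.

**Corollary 3** *(Conservative Filters):* Fix $b$ and $K\ge1$. There is $c>0$ such that the following holds for all large $m$. Suppose that, at every $x'\in\mathcal C$ near a corner $x$ of order $m$, a set $\mathcal U(x')$

1. contains $\mathcal U_{\alpha/K}(x')$,
2. contains only inputs along which the right derivative of $\lambda$ is at least $-\alpha(\lambda(x')-\varepsilon)$, and
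3. has a $(b,J)$-description.

Then $J\ge e^{c\sqrt m}$.

*Proof.* By (2) and the implicit function theorem, there are configurations $x_\delta\to x$, as $\delta\downarrow0$, that are corners of order $m$ for the thresholds $\varepsilon+\delta$. The maps $\mathcal A_{x_\delta}$ have uniformly bounded right inverses. Define
$$
\mathcal Y=\Big\{\frac{X}{\alpha\delta m}:X\in\mathcal A_{x_\delta}(\mathcal U(x_\delta)),\ \operatorname{tr}X=0\Big\}.
$$
The second assumption gives $\mathcal Y\subseteq\mathcal D_m$.

Now let $X$ be traceless with $X\succeq-\frac{\alpha\delta}{2K}I$. Then $X=\mathcal A_{x_\delta}(u)$ for some $u=O(\delta)$, uniformly in $X$. Split $\mathbf 1^\perp$ into the Fiedler eigenspace and its complement, and consider $\dot L(x_\delta,u)+\frac\alpha KH(x_\delta)$. Its first diagonal block is at least $\frac{\alpha\delta}{2K}I$, its off-diagonal block is $O(\delta)$, and its second diagonal block is uniformly positive definite.

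For small $\delta$, this matrix is positive semidefinite, so $u\in\mathcal U(x_\delta)$. Hence $(2K)^{-1}\mathcal D_m\subseteq\mathcal Y$, and (F2) applies. ∎

Such filters need $\exp(\Omega(p^{1/4}))$ blocks in the setting of Theorem 3. For fixed $\varepsilon$, they need $\exp(\Omega(p^{1/16}))$ blocks along the planar family of Theorem 1.

### C. The Role of Crowding

Some crowding is necessary in Theorem 1. If all planar distances exceed $1/\sqrt2$, links cannot cross. Indeed, crossing links are the diagonals of a quadrilateral with an angle of at least $90^\circ$, and one side at that angle is shorter than $1/\sqrt2$.

At a corner of order $m$, the matrix $L-\varepsilon I$ has one negative eigenvalue and corank $m$. Surjectivity of $\mathcal A_x$ implies the strong Arnold property. Colin de Verdière's theorem for planar graphs [11] then gives $m\le3$.

We do not determine whether the order of planar corners is bounded for a fixed spacing below $1/\sqrt2$, such as the ratio $0.5/1.3$ in the experiments of [2]. In that setting, our lower bound covers only the filters of Theorem 4.

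## VII. Conclusion

For collision-free single integrators in a fixed altitude band, the exponential connectivity filter can be written exactly with blocks of size $O(\sqrt p)$. No faithful filter improves this order when the band is thicker than the communication range and $\varepsilon\le c/p$. For planar swarms with no prescribed spacing, the safe set has semidefinite corners of every order as the swarm grows. Open questions include the best exponent in Theorem 1, arbitrary filters for planar robots of fixed size, and the optimal block size when altitude is unrestricted.

## References

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[2] P. Ong, Y. Xu, R. M. Bena, F. Jabbari, and A. D. Ames, "Matrix control barrier functions," arXiv:2508.11795, 2025.

[3] B. Capelli and L. Sabattini, "Connectivity maintenance: Global and optimized approach through control barrier functions," *IEEE International Conference on Robotics and Automation*, 2020.

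[4] P. Ong, B. Capelli, L. Sabattini, and J. Cortés, "Nonsmooth control barrier function design of continuous constraints for network connectivity maintenance," *Automatica*, vol. 156, 2023.

[5] S. G. Gessow, A. Wu, A. D. Ames, and B. T. Lopez, "Optimal decay matrix control barrier functions: Soundness and completeness for matrix safety constraints," arXiv:2610.18675, 2026.

[6] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Mathematical Programming*, vol. 175, 2019.

[7] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," *SIAM Journal on Applied Algebra and Geometry*, vol. 3, 2019.

[8] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," *Mathematics of Operations Research*, vol. 46, 2021.

[9] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," *Mathematical Programming*, vol. 198, 2023.

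[10] Y. Colin de Verdière, "Sur la multiplicité de la première valeur propre non nulle du Laplacien," *Commentarii Mathematici Helvetici*, vol. 61, 1986.

[11] Y. Colin de Verdière, "Sur un nouvel invariant des graphes et un critère de planarité," *Journal of Combinatorial Theory, Series B*, vol. 50, 1990.

[12] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern," *Linear Algebra and its Applications*, vol. 107, 1988.

[13] Y. Colin de Verdière, "Multiplicities of eigenvalues and tree-width of graphs," *Journal of Combinatorial Theory, Series B*, vol. 74, 1998.
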